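# Fractional Optimistic Methods for Min-Max Problems with Relative Gradient Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients obtained by rounding, compression or an inner solver often carry an error proportional to their size. We study smooth strongly convex–strongly concave min-max problems, and more generally strongly monotone equations, when every evaluation has an adversarial relative error $\alpha$. Existing convergence guarantees require $\alpha=O(\kappa^{-1/2})$, where $\kappa$ is the condition number. We show that linear convergence is possible for *every* $\alpha<1$. For accuracy $\epsilon\le1/\kappa$, the dimension-free query complexity is

$$\Theta\big(\kappa^{\pi/(2\arccos\alpha)}\log(1/\epsilon)\big).$$

The upper bound is attained by an explicit single-loop method and holds for nonlinear operators. The lower bound holds for all randomized algorithms, already on regularized bilinear games. In particular, the exact-gradient complexity is retained if and only if $\alpha=O(1/\log\kappa)$.

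## 1 Introduction

Min-max optimization underlies robust learning, adversarial training and the computation of equilibria. First-order methods for these problems evaluate the descent–ascent field of the objective and search for its zero. When the objective is smooth and strongly convex–strongly concave, the extragradient method needs $O(\kappa\log(1/\epsilon))$ exact evaluations (Korpelevich, 1976; Tseng, 1995), and this is optimal (Zhang et al., 2022). Evaluations are rarely exact, however. In the *relative error* model of Polyak (1987), the returned vector may differ from the true one by a fraction $\alpha$ of its norm, in any direction.

For minimization, gradient descent tolerates every $\alpha<1$, and research has concentrated on how much error acceleration can tolerate (Lessard et al., 2016; Gannot, 2022; Kornilov et al., 2023; Tyurin et al., 2026). For min-max problems, convergence itself is in question. The field can be almost orthogonal to the direction of the solution, so a small error can turn an inward spiral into an outward one. Vasin et al. (2025) proved that gradient descent–ascent converges linearly in the worst case exactly when $\alpha<1/\kappa$, and that the threshold for extragradient has order $\kappa^{-1/2}$. These results leave open how much error the best method can tolerate, and at what cost.

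We answer both questions. The threshold is $\alpha=1$, whatever the condition number, and the optimal exponent of $\kappa$ is $\pi/(2\arccos\alpha)$. For example, the exponent is $3/2$ at $\alpha=1/2$ and $2$ at $\alpha=1/\sqrt2$. Our algorithm is an optimistic gradient method driven by a fractional difference of past evaluations. The same exponent is optimal for finding a small residual without strong monotonicity.

Two earlier papers are closest to this one.

- Vasin et al. (2025) obtain $O(\kappa\log(1/\epsilon))$ complexity for $\alpha=O(\kappa^{-1/2})$. We extend this range to $\alpha=O(1/\log\kappa)$, show that it cannot be extended further, and determine the complexity beyond it. Their extragradient result needs strong monotonicity only relative to the solution, whereas ours uses it between all pairs of points.
- Vasin and Gasnikov (2026) use affine gradient perturbations and potential theory to prove lower bounds for *minimization* by linear-span methods. They identify the scale $1/\log\kappa$ in that setting. Our lower bound takes a similar approach. It treats games, covers arbitrary randomized algorithms, and is matched by our upper bound.

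## 2 Preliminaries

### 2.1 Monotone equations and saddle points

We write $|\cdot|$ for the Euclidean norm. The goal is to solve $F(z)=0$ for an operator $F:\mathbb R^d\to\mathbb R^d$.

**Assumption 1.** There are constants $0<\mu\le L$ such that, for all $z,z'$,
$$\langle F(z)-F(z'),z-z'\rangle\ge\mu|z-z'|^2,\qquad |F(z)-F(z')|\le L|z-z'|.$$

Such an operator has a unique zero $z_\star$, and we set $\kappa=L/\mu$. If $f(x,y)$ is $L$-smooth, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, then $F=(\nabla_xf,-\nabla_yf)$ satisfies Assumption 1, and $z_\star$ is the saddle point. A special case is the regularized bilinear game

$$f(x,y)=\tfrac\mu2|x-x_\star|^2+\langle y-y_\star,M(x-x_\star)\rangle-\tfrac\mu2|y-y_\star|^2. \tag{1}$$

### 2.2 The relative-error oracle

A query at $z$ returns a vector $u$ with

$$|u-F(z)|\le\alpha|F(z)|. \tag{2}$$

The error may depend on the whole history. If $\alpha\ge1$, the oracle can always return zero, so we assume $0<\alpha<1$. Throughout,

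$$p=\frac2\pi\arccos\alpha\in(0,1),\qquad \beta=1-p.$$

Algorithms know $\mu$, $L$, $\alpha$ and a starting point $z_0$. Let $T(\kappa,\alpha,\epsilon)$ be the least $n$ with the following property. In every dimension, some randomized algorithm makes at most $n$ queries and, for every admissible operator and oracle, returns $\hat z$ satisfying $|\hat z-z_\star|\le\epsilon|z_0-z_\star|$ with probability at least $1/2$.

## 3 A Fractional Optimistic Gradient Method

A heuristic explains the role of $p$. The eigenvalues of a monotone linear operator lie in the right half-plane, and an oracle obeying (2) can rotate them by the angle $\arcsin\alpha$. The flow $\dot z=-\lambda z$ may then be unstable. Its fractional analogue of order $p$ is stable on the wider sector $|\arg\lambda|<\pi-p\pi/2$ (Matignon, 1996). Our choice of $p$ makes this half-angle equal to $\pi/2+\arcsin\alpha$.

Algorithm 1 discretizes such a flow using fractional-difference weights (Lubich, 1986). These are defined by $(1-\zeta)^\beta=\sum_{j\ge0}b_j\zeta^j$, so that $b_0=1$ and $b_j=b_{j-1}(j-1-\beta)/j$. We discount the weights geometrically to obtain a linear rate.

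> **Algorithm 1: Fractional optimistic gradient (FOG)**
>
> **Inputs:** starting point $z_0$, step size $h$, discount $\rho\in(0,1)$.
>
> Set $v_{-1}=z_0$ and $u_{-1}=0$. For $k=0,1,2,\dots$:
>
> 1. Form $m_k=\sum_{j=1}^k b_j\rho^ju_{k-j}$.
> 2. Set $z_k=v_{k-1}-h(u_{k-1}+m_k)$.
> 3. Query $z_k$ and receive $u_k$.
> 4. Set $v_k=v_{k-1}-h(u_k+m_k)$.

When $\beta=0$, the term $m_k$ vanishes and this is the method of Popov (1980). We use the parameters

$$\eta=\frac{1-\alpha}{50},\qquad h=\frac{\eta^{1/p}}{500L},\qquad \tau=\Big(\frac{(1-\alpha)h\mu}{32}\Big)^{1/p},\qquad \rho=(1+\tau)^{-2}. \tag{3}$$

Appendices A and B establish the following guarantee.

**Theorem 1 (Convergence rate of FOG).** *Under Assumption 1 and for any oracle satisfying (2), Algorithm 1 with parameters (3) satisfies*
$$|z_k-z_\star|\le\frac{16\kappa}{\sqrt{\alpha\tau}}\,(1+\tau)^{-k}\,|z_0-z_\star|\qquad(k\ge0).$$
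*For fixed $\alpha$, it therefore reaches relative accuracy $\epsilon\le1/2$ within $O(\kappa^{1/p}\log(\kappa/\epsilon))$ queries.*

Eigenvalues alone cannot prove this theorem, since $F$ is nonlinear and the errors vary over time. We instead add up monotonicity inequalities between all pairs of iterates. The weights come from a fractional power of the generator of a reversible random walk on the iteration indices. In frequency, this operator has the same magnitude as the algorithm's filter, up to a constant. Their quotient is a pure rotation, whose angle can be compared directly with the oracle error.

The weights form a symmetric multiplier of the type introduced by Zames and Falb (1968); see Safonov and Kulkarni (2000) for vector nonlinearities. We also use exponential weighting (Boczar et al., 2015) and the continuation argument of Megretski and Rantzer (1997). Related tools were applied to optimization by Lessard et al. (2016) and to games by Zhang et al. (2021). We prove the versions that we need.

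## 4 A Matching Lower Bound

The exponent in Theorem 1 cannot be improved. This remains true if the algorithm knows that the problem has the form (1) and treats the two players separately. The proof is in Appendix C.

**Theorem 2 (Lower bound).** *Let $\kappa\ge4/\sqrt{1-\alpha^2}$ and $n\ge0$. In a sufficiently large dimension, the following holds for every randomized algorithm making at most $n$ queries. There are a game (1) satisfying Assumption 1 and an oracle satisfying (2) such that, with probability at least $9/10$,*
$$|\hat z-z_\star|\ge\frac13\exp\Big(-3n\Big(\frac{2}{\kappa\sqrt{1-\alpha^2}}\Big)^{1/p}\Big)|z_0-z_\star|.$$
*The oracle is a fixed function of the query, and $|z_0-z_\star|$ can have any prescribed positive value.*

**Corollary 3 (Optimal complexity).** *Fix $\alpha_0<1$. For $0<\alpha\le\alpha_0$, $\kappa\ge4/\sqrt{1-\alpha_0^2}$ and $\epsilon\le1/\kappa$,*
$$T(\kappa,\alpha,\epsilon)=\Theta\big(\kappa^{\pi/(2\arccos\alpha)}\log(1/\epsilon)\big),$$
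*with constants depending only on $\alpha_0$. The same holds for the subclass of min-max problems.*

*Proof.* Theorem 2 gives the lower bound, since $\epsilon\le1/4$. Theorem 1 gives the upper bound when $\alpha\ge1/\kappa$, since its prefactor is then polynomial in $\kappa$. For smaller $\alpha$, run FOG with error parameter $1/\kappa$. The exponent is then $1+O(1/\kappa)$, so the cost is $O(\kappa\log(1/\epsilon))$. ∎

## 5 Comparison with Existing Algorithms

Table 1 lists the available guarantees. The first two rows are due to Vasin et al. (2025).

**Table 1.** Query complexity under Assumption 1. Constants in the last two rows are uniform for $\alpha$ bounded away from one.

| Algorithm | Admissible error | Queries |
|---|---|---|
| Gradient descent–ascent | $\alpha<1/\kappa$ | $\tilde O\big(\kappa^2/(1-\alpha\kappa)^2\big)$ |
| Extragradient | $\alpha\le c\,\kappa^{-1/2}$ | $O(\kappa\log(1/\epsilon))$ |
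| FOG | $\alpha<1$ | $O\big(\kappa^{\pi/(2\arccos\alpha)}\log(\kappa/\epsilon)\big)$ |
| Any algorithm | $\alpha<1$ | $\Omega\big(\kappa^{\pi/(2\arccos\alpha)}\log(1/\epsilon)\big)$ |

For small $\alpha$ we have $1/p=1+2\alpha/\pi+O(\alpha^2)$. In the range of Corollary 3, relative error therefore multiplies the exact-gradient complexity by $\exp(\Theta(\alpha\log\kappa))$, up to constants. This factor stays bounded exactly when $\alpha=O(1/\log\kappa)$.

If each coordinate of $F(z)$ is rounded to $b$ significant bits, then (2) holds with $\alpha=O(2^{-b})$. The extragradient guarantee asks for about $\frac12\log_2\kappa$ bits in each oracle answer. FOG achieves the same order of complexity with about $\log_2\log\kappa$ bits, assuming its own arithmetic is exact.

## 6 Extensions

We next remove the strong monotonicity assumption and reduce the storage. Both results are proved in Appendix D. In this section, constants may depend on $\alpha$.

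### 6.1 Problems without strong monotonicity

With exact evaluations, finding a point with $|F(z)|\le\epsilon$ takes $\Theta(LR/\epsilon)$ queries, where $R$ bounds the initial distance to a solution (Yoon and Ryu, 2021). Relative error changes the exponent in the same way as before.

**Theorem 4 (Monotone problems).** *Let $F$ be monotone and $L$-Lipschitz, with a zero within a known distance $R$ of $z_0$. Let $\chi=LR/\epsilon\ge3$. A point with $|F(z)|\le\epsilon$ can be found deterministically using*
$$O\big(\chi^{1/p}(\log\chi)^{1+1/p}\big)$$
*queries. For large $\chi$, every randomized algorithm that succeeds with probability $1/2$ needs $\Omega(\chi^{1/p})$ queries in the worst case, even on convex–concave quadratics.*

This also gives linear convergence under the error bound $|F(z)|\ge\mu\operatorname{dist}(z,F^{-1}(0))$, which holds for every solvable affine monotone problem with some $\mu>0$. Given an answer $u$ at the current point, apply Theorem 4 with $R=|u|/((1-\alpha)\mu)$ and $\epsilon=|u|/4$. Each such restart halves $|F|$ and uses $\tilde O((L/\mu)^{1/p})$ queries.

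### 6.2 Polylogarithmic memory

As written, Algorithm 1 stores all past answers. A small collection of exponential moving averages is enough.

**Proposition 5 (Storage).** *For $\kappa\ge2$, the weights $b_j\rho^j$ can be modified so that FOG stores $O(\log^2\kappa)$ vectors and uses $O(d\log^2\kappa)$ arithmetic operations per iteration. Its query complexity remains $O(\kappa^{1/p}\log(\kappa/\epsilon))$.*

## 7 Conclusions

We determined the query complexity of strongly monotone equations, and of strongly convex–strongly concave min-max problems, under relative error. Every fixed error level below one admits a dimension-free algorithm with polynomial dependence on the condition number. The optimal exponent is the same for nonlinear operators as for regularized bilinear games.

The constants in (3) are conservative, especially as $\alpha\to1$, and we make no claim about practical performance. It remains open to close the logarithmic gap in Theorem 4, and to find the optimal rate when the two players have different condition numbers.

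## References

- Boczar, R., Lessard, L., and Recht, B. Exponential convergence bounds using integral quadratic constraints. *CDC*, 2015.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Gannot, O. A frequency-domain analysis of inexact gradient methods. *Math. Program.*, 2022.
- Kornilov, N., Gorbunov, E., Alkousa, M., Stonyakin, F., Dvurechensky, P., and Gasnikov, A. Intermediate gradient methods with relative inexactness. arXiv:2310.00506, 2023.
- Korpelevich, G. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody*, 1976.
- Lessard, L., Recht, B., and Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- Lubich, C. Discretized fractional calculus. *SIAM J. Math. Anal.*, 1986.
- Matignon, D. Stability results for fractional differential equations with applications to control processing. *CESA*, 1996.
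- Megretski, A. and Rantzer, A. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 1997.
- Nesterov, Y. How to make the gradients small. *Optima*, 2012.
- Polyak, B. *Introduction to Optimization*. Optimization Software, 1987.
- Popov, L. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*, 1980.
- Safonov, M. and Kulkarni, V. Zames–Falb multipliers for MIMO nonlinearities. *Int. J. Robust Nonlinear Control*, 2000.
- Tseng, P. On linear convergence of iterative methods for the variational inequality problem. *J. Comput. Appl. Math.*, 1995.
- Tyurin, A., Pham, Q., Khrulkov, V., and Oseledets, I. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
- Vasin, A. and Gasnikov, A. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
- Vasin, A., Krivchenko, V., Kovalev, D., Stonyakin, F., Tupitsa, N., Dvurechensky, P., Alkousa, M., Kornilov, N., and Gasnikov, A. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.
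- Woodworth, B. and Srebro, N. Lower bound for randomized first order convex optimization. arXiv preprint, 2017.
- Yoon, T. and Ryu, E. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
- Zames, G. and Falb, P. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.
- Zhang, G., Bao, X., Lessard, L., and Grosse, R. A unified analysis of first-order methods for smooth games via integral quadratic constraints. *JMLR*, 2021.
- Zhang, J., Hong, M., and Zhang, S. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

## Appendix A: Frequency Analysis of FOG

Translate so that $z_\star=0$, and replace $F,u,\mu,L$ by $hF,hu,h\mu,hL$. The iterates are unchanged and the step size becomes one. With $t_0=\eta^{1/p}$ and $q=1+\tau$, the parameters satisfy

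$$\mu\le L=\frac{t_0}{500},\qquad \tau^p=\frac{(1-\alpha)\mu}{32},\qquad 1<q\le2,\qquad \rho=q^{-2}. \tag{4}$$

Let $\mathcal H$ be the Hilbert space of sequences $a:\mathbb Z\to\mathbb R^d$ with
$$\|a\|^2=\sum_kq^{2k}|a_k|^2<\infty.$$
Define $\hat a(\zeta)=\sum_ka_k\zeta^k$ on the circle $|\zeta|=q$, and let $\operatorname{avg}$ denote the mean over that circle. Parseval's identity reads $\|a\|^2=\operatorname{avg}|\hat a|^2$. For a bounded function $\Phi$ on the circle with $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$, we write $\Phi a$ for the sequence with transform $\Phi\hat a$. Set

$$D=1-\zeta,\qquad K=(1-\rho\zeta)^\beta,\qquad \sigma=D/K,\qquad t=|1-\zeta|\in[\tau,3].$$

The function $K$ is holomorphic and nonzero for $|\zeta|<q^2$.

Extend a run of FOG to negative times by $z_k=v_k=z_0$ and $u_k=0$. These negative tails have finite norm. The updates become the convolution identities

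$$Dv=-Ku,\qquad z=v+Du. \tag{5}$$

### A.1 Magnitude and phase of the filter

**Lemma 6.** *On the circle, $\sigma=q^\beta t^pe^{i\psi}$ for a real $\psi$ satisfying*
$$\cos\psi\ge\alpha+\frac{(1-\alpha)t}{5}-\frac{4\tau}{t}.$$

*Proof.* By conjugation, we may take $\zeta=qe^{-i\omega}$ with $\omega\in[0,\pi]$. Then
$$\begin{aligned}
1-\zeta&=e^{-i\omega/2}\big[-\tau\cos\tfrac\omega2+i(q+1)\sin\tfrac\omega2\big]=t\,e^{i((\pi-\omega)/2+\varphi)},\\
q(1-\rho\zeta)&=e^{-i\omega/2}\big[\tau\cos\tfrac\omega2+i(q+1)\sin\tfrac\omega2\big]=t\,e^{i((\pi-\omega)/2-\varphi)},
\end{aligned}$$
where $\varphi\in[0,\pi/2]$ and $\sin\varphi\le\tau/t$. This gives the stated magnitude, with
$$\psi=p(\pi-\omega)/2+(1+\beta)\varphi,\qquad (1+\beta)\varphi\le\pi\tau/t.$$

The function $\omega\mapsto\cos(p(\pi-\omega)/2)$ is concave on $[0,\pi]$, with endpoint values $\alpha$ and $1$. Hence
$$\cos\psi\ge\alpha+(1-\alpha)\omega/\pi-\pi\tau/t.$$
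Finally, $t\le\tau+3\omega/2$ gives $\omega/\pi\ge(t-\tau)/5\ge t/5-3\tau/(5t)$, and $\pi+3/5<4$. ∎

### A.2 Multipliers that preserve monotonicity

We apply $F$ to sequences term by term. Since $F(0)=0$ and $F$ is Lipschitz, it maps $\mathcal H$ to itself.

**Lemma 7.** *Let $\Phi=\int\frac{t^2}{t^2+\lambda}\,d\nu(\lambda)$, where $\nu$ is a nonnegative measure on $(0,\infty)$ with $\int(1+\lambda)^{-1}d\nu<\infty$. Then*
$$\langle F(a),\Phi a\rangle\ge\mu\langle a,\Phi a\rangle\qquad\text{for all }a\in\mathcal H.$$

*Proof.* By integration over $\lambda$, it suffices to treat $\Phi=t^2/(t^2+\lambda)$. Define
$$(Pa)_k=\frac{a_{k-1}+q^2a_{k+1}}{1+q^2}.$$
This is a stochastic matrix on $\mathbb Z$, reversible for the weights $q^{2k}$. Multiplication by $t^2=1+q^2-\zeta-q^2/\zeta$ is the operator $(1+q^2)(I-P)$. Therefore $\Phi=I-Q$, where
$$Q=(1-r)\sum_{n\ge0}r^nP^n,\qquad r=\frac{1+q^2}{1+q^2+\lambda}.$$
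The matrix $Q$ is also stochastic and reversible. With $G=F-\mu I$, which is monotone, symmetrization gives
$$\langle G(a),(I-Q)a\rangle=\frac12\sum_{k,j}q^{2k}Q_{kj}\langle G(a_k)-G(a_j),a_k-a_j\rangle\ge0.$$
All sums converge absolutely by the Cauchy–Schwarz inequality. ∎

We apply the lemma to two parts of the standard representation
$$t^p=\frac{\sin(p\pi/2)}{\pi}\int_0^\infty\frac{t^2}{t^2+\lambda}\,\lambda^{p/2-1}\,d\lambda.$$
Let $A$ be the contribution of $\lambda\le t_0^2$, and let $B$ be the rest. Bounding $t^2/(t^2+\lambda)$ by $1$ gives $A\le t_0^p=\eta$. Bounding it by $t^2/\lambda$ gives $B\le t^2t_0^{p-2}$. Thus

$$A+B=t^p,\qquad 0\le A\le\eta,\qquad 0\le \frac{B}{t^p}\le\min\{1,(t/t_0)^{2-p}\}\le\frac t{t_0}. \tag{6}$$

### A.3 The energy inequality

**Lemma 8.** *Suppose $u,v,z\in\mathcal H$ satisfy (5), and let $g=F(z)$. Then*
$$\|u-g\|^2-\alpha^2\|g\|^2\ge c\,\|z\|^2,\qquad c=\frac{\alpha(1-\alpha)\mu^2}{256}.$$

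The lemma does not assume the error bound (2).

*Proof.* **Step 1: monotonicity.** Apply Lemma 7 with $A$ at the queries $z$, and with $B$ at the auxiliary points $v$. We have $\|g-F(v)\|\le L\|Du\|$. Also $\hat v=-\hat u/\sigma$, so Lemma 6 and (6) give $\|Bv\|\le\|Du\|/t_0$. Consequently,
$$\langle g,Az+Bv\rangle\ge\mu\langle z,Az\rangle+\mu\langle v,Bv\rangle-\frac{L}{t_0}\|Du\|^2.$$
Using $|\hat z|^2\ge\frac12|\hat v|^2-t^2|\hat u|^2$ and $\mu\eta\le L/t_0=1/500$, we obtain

$$\langle g,Az+Bv\rangle\ge\frac\mu2\langle v,t^pv\rangle-\frac1{250}\|Du\|^2. \tag{7}$$

Set $W=e^{-i\psi}-q^\beta AD$. Then $Az+Bv=t^pv+ADu=-q^{-\beta}Wu$. Multiply (7) by $q^\beta$ and use $q^\beta\le2$ and $t\le3$ to get

$$-\langle g,Wu\rangle\ge\operatorname{avg}\Big[\Big(\frac{\mu}{4t^p}-\frac t{40}\Big)|\hat u|^2\Big]. \tag{8}$$

**Step 2: completing the square.** Let $\mathcal E=\|u-g\|^2-\alpha^2\|g\|^2$. Then

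$$\begin{aligned}
\mathcal E+2\alpha\langle g,Wu\rangle
&=\|u\|^2-2\langle g,(1-\alpha W)u\rangle+(1-\alpha^2)\|g\|^2\\
&\ge\|u\|^2-\frac{\|(1-\alpha W)u\|^2}{1-\alpha^2}\\
&=\alpha\operatorname{avg}\Big[\frac{2\operatorname{Re}W-\alpha-\alpha|W|^2}{1-\alpha^2}\,|\hat u|^2\Big].
\end{aligned} \tag{9}$$

The quantity $\delta=|W-e^{-i\psi}|$ satisfies $\delta\le2\eta t\le1$, so $|W|^2\le1+3\delta$. By Lemma 6 and the choice of $\eta$,
$$2\operatorname{Re}W-\alpha-\alpha|W|^2\ge2(\cos\psi-\alpha)-5\delta\ge\frac{(1-\alpha)t}{5}-\frac{8\tau}t.$$
Since $\tau/t\le(\tau/t)^p$, the fraction in (9) is at least $t/10-\mu/(4t^p)$ by (4). Combining (8) and (9) gives

$$\mathcal E\ge\alpha\operatorname{avg}\Big[\Big(\frac t{20}+\frac\mu{4t^p}\Big)|\hat u|^2\Big]. \tag{10}$$

**Step 3: returning to the queries.** By (5), $|\hat z|\le(t^{-p}+t)|\hat u|$. Since $\mu\tau^p\le1/15$,
$$|\hat z|^2\le\Big(\frac{2}{\tau^pt^p}+6t\Big)|\hat u|^2\le\frac8{\mu\tau^p}\Big(\frac\mu{4t^p}+\frac t{20}\Big)|\hat u|^2.$$
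Thus (10) yields $\mathcal E\ge\alpha\mu\tau^p\|z\|^2/8=c\|z\|^2$. ∎

## Appendix B: Linear Convergence of FOG

We keep the normalization of Appendix A. To use Lemma 8, we must show that the run belongs to $\mathcal H$. We do this in a form that also allows additive errors. Write $\|a\|_n$ for the norm restricted to indices $k\le n$.

**Lemma 9.** *Let $E_0,E_1,\dots$ be matrices of operator norm at most $\alpha$, and let $r\in\mathcal H$ vanish at negative times. Run FOG with answers $u_k=(I+E_k)F(z_k)+r_k$ for $k\ge0$. Then $u,v,z\in\mathcal H$ and*

$$\|z\|\le\Gamma\Big(\|r\|+\frac{L|z_0|}{\sqrt\tau}\Big),\qquad\Gamma=\frac{3L}{c}. \tag{11}$$

*Proof.* For $s\in[0,1]$, the operator $F_s=(1-s)\mu I+sF$ satisfies Assumption 1 and vanishes at zero. Let system $s$ be FOG with answers
$$u_k=\Psi_{s,k}(z_k)+r_k,\qquad \Psi_{s,k}=(I+sE_k)F_s.$$
Call $s$ *stable* if $z\in\mathcal H$ for every input $r$. In that case $u$ and $v=z-Du$ also lie in $\mathcal H$.

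**Every stable $s$ satisfies (11).** Put $g=F_s(z)$. For $k\ge0$ we have $|u_k-g_k|\le\alpha|g_k|+|r_k|$. The negative times contribute
$$\frac{(1-\alpha^2)|F_s(z_0)|^2}{q^2-1}\le\frac{(1-\alpha)L^2|z_0|^2}{\tau}$$
to $\|u-g\|^2-\alpha^2\|g\|^2$. Lemma 8 therefore gives

$$c\|z\|^2\le\frac{(1-\alpha)L^2|z_0|^2}{\tau}+2L\|z\|\|r\|+\|r\|^2. \tag{12}$$

Solving this quadratic inequality and using $\sqrt c\le L$ proves (11).

**The value $s=0$ is stable.** Let $Z$ and $R$ be the formal power series of $(z_k)_{k\ge0}$ and $(r_k)_{k\ge0}$. Substituting $u_k=\mu z_k+r_k$ into the updates gives
$$K\,(\sigma+\mu-\mu D\sigma)\,Z=z_0-(K-D^2)R.$$
On the circle, Lemma 6 gives $\operatorname{Re}\sigma\ge-8\tau t^{p-1}\ge-8\tau^p\ge-\mu/4$. The minimum principle extends this bound to the disc $|\zeta|\le q$. On that disc,
$$|\sigma+\mu|>|\sigma|\ge|\mu D\sigma|.$$
The coefficient of $Z$ is thus holomorphic and nonzero on the closed disc. Since $R$ lies in the Hardy space $H^2$ of the disc, so does $Z$. Hence $z\in\mathcal H$.

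**Stability propagates.** Suppose $s$ is stable and $|s'-s|\le1/(10L\Gamma)$. Directly from the definition,
$$|\Psi_{s',k}(a)-\Psi_{s,k}(a)|\le5L|s'-s|\,|a|.$$
Take a run $z$ of system $s'$ with input $r$, and fix $n$. Let $e_k=\Psi_{s',k}(z_k)-\Psi_{s,k}(z_k)$ for $0\le k\le n$, and let $e_k=0$ otherwise. Up to time $n$, this run agrees with the run of system $s$ with input $r+e$. By (11),
$$\|z\|_n\le\Gamma\Big(\|r\|+\frac{L|z_0|}{\sqrt\tau}\Big)+\frac12\|z\|_n.$$
The left side is finite, so it is bounded uniformly in $n$. Thus $s'$ is stable. Finitely many such steps reach $s=1$. ∎

**Proof of Theorem 1.** Along any run satisfying (2), we can write $u_k=(I+E_k)F(z_k)$, where $E_k$ has rank at most one and norm at most $\alpha$. A finite run can be continued with exact answers. Apply Lemma 9 with these matrices and $r=0$. Inequality (12) gives
$$q^{2k}|z_k|^2\le\|z\|^2\le\frac{256\kappa^2}{\alpha\tau}|z_0|^2.$$
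This is the stated rate. The query bound follows because, by (3), $\tau$ equals $\kappa^{-1/p}$ times a constant depending only on $\alpha$. ∎

## Appendix C: Analysis of the Lower Bound

We return to the original units and take $z_0=0$. Put $\theta=\arcsin\alpha$ and $\ell=(L/2)\cos\theta$. Then $p\pi/2=\pi/2-\theta$, and the hypothesis of Theorem 2 gives $\mu/\ell\le1/2$. Define
$$\epsilon_n=\exp\big(-3n(\mu/\ell)^{1/p}\big).$$

### C.1 A polynomial inequality

**Lemma 10.** *There are points $\lambda_1,\dots,\lambda_{n+1}$ on the segment $S=\{ie^{i\theta}r:0\le r\le\ell\}$, and nonnegative weights $w_j$ summing to one, such that*
$$\sum_jw_j|Q(\lambda_j)|^2\ge\epsilon_n^2$$
*for every real polynomial $Q$ of degree at most $n$ with $Q(-\mu)=1$.*

*Proof.* On $\operatorname{Re}s>0$, consider
$$\Lambda(s)=-\frac{\ell s^p}{1-s^2}.$$
Its only pole is simple and lies at $s=1$. Since $|\omega|^p\le1+\omega^2$ for real $\omega$, its boundary values $\Lambda(i\omega)$ lie in $S\cup\bar S$. Choose $s_*\in(0,1)$ with $\Lambda(s_*)=-\mu$. Then $s_*\le(\mu/\ell)^{1/p}\le1/2$.

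The function
$$Q(\Lambda(s))\Big(\frac{1-s}{1+s}\Big)^n$$
is bounded and holomorphic on the half-plane, and continuous up to its boundary. Let $\Pi$ be the Poisson measure at $s_*$. The Poisson formula and the Cauchy–Schwarz inequality give
$$\int|Q(\Lambda(i\omega))|^2\,d\Pi(\omega)\ge\Big(\frac{1-s_*}{1+s_*}\Big)^{2n}\ge e^{-6ns_*}\ge\epsilon_n^2.$$

Because $Q$ is real, the left side is the integral of $|Q(ie^{i\theta}r)|^2$ against a probability measure on $[0,\ell]$ that does not depend on $Q$. This integrand is a polynomial in $r$ of degree at most $2n$. The $(n+1)$-point Gauss quadrature rule for that measure supplies the required points and weights. ∎

### C.2 A game with rotated coupling

Identify each player's space with $\mathbb C^{n+1}$, viewed as a real Euclidean space. Define
$$M=\operatorname{diag}(|\lambda_j|/\cos\theta),\qquad G(x,y)=(My,-Mx),\qquad N=e^{i\theta}\cos\theta\;G.$$
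The map $G$ is skew-symmetric, and both $G$ and $N$ have norm at most $L/2$. Since $|e^{i\theta}\cos\theta-1|=\alpha$,

$$|(N-G)a|=\alpha|Ga|\qquad\text{for all }a. \tag{13}$$

In the unitary coordinates $\xi^\pm=(x\mp iy)/\sqrt2$, the map $N$ multiplies $\xi_j^\pm$ by $\pm\lambda_j$. Let $b=(b_x,0)$ with $(b_x)_j=\sqrt{2w_j}\,(\mu+\lambda_j)$, and let $a_\star=(\mu I+N)^{-1}b$. The coordinates of $a_\star$ are
$$\xi_j^+=\sqrt{w_j},\qquad \xi_j^-=\sqrt{w_j}\,\frac{\mu+\lambda_j}{\mu-\lambda_j}.$$
As $\operatorname{Re}\lambda_j\le0$, we have $1\le|a_\star|\le\sqrt2$.

Let $V_k$ be the real span of $b,Nb,\dots,N^{k-1}b$, with $V_0=\{0\}$, and let $P_k$ be the orthogonal projection onto it. The generators alternate between the two players, so $V_k$ is a direct sum of one subspace for each player. If $a\in V_n$, then $a_\star-a=Q(N)a_\star$ for a polynomial $Q$ as in Lemma 10. Keeping only the coordinates $\xi^+$ gives

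$$\operatorname{dist}(a_\star,V_n)\ge\epsilon_n. \tag{14}$$

### C.3 Proof of Theorem 2

We hide the game by a random rotation, following Woodworth and Srebro (2017) and Carmon et al. (2020).

**The instance.** Let $U_1,U_2:\mathbb R^{2n+2}\to\mathbb R^m$ be independent, uniformly random linear isometries, and set $U=\operatorname{diag}(U_1,U_2)$. Define
$$z_\star=Ua_\star,\qquad F(z)=(\mu I+UGU^\top)(z-z_\star).$$
This is the operator of a game (1) with coupling matrix $U_2MU_1^\top$. It satisfies Assumption 1 because $\mu^2+L^2/4\le L^2$.

Its rotated version is
$$\bar F(z)=(\mu I+UNU^\top)(z-z_\star)=\mu z+U(NU^\top z-b).$$
Skew-symmetry gives $|F(z)|^2=\mu^2|z-z_\star|^2+|GU^\top(z-z_\star)|^2$. Together with (13), this shows that $\bar F$ satisfies (2) with a margin:

$$|\bar F(z)-F(z)|\le\alpha|F(z)|-\frac{\alpha\mu^2}{2L}|z-z_\star|. \tag{15}$$

**The oracle.** For $1\le j\le n$, define
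$$O_j(z)=\mu z+U(NP_{j-1}U^\top z-b).$$
The map $O_j$ depends on $U$ only through its restriction to $V_j$. At a query $z$, the oracle returns $O_j(z)$ for the smallest $j$ for which this answer satisfies (2). If there is no such $j$, it returns $F(z)$. This is a fixed admissible function of $z$.

**Simulated runs.** For each of the $n!$ sequences $(j_1,\dots,j_n)$ with $1\le j_k\le k$, simulate the algorithm while answering its $k$th query by $O_{j_k}$. Use the same random seed in all simulations. Denote the queries of one simulation by $z_1,\dots,z_n$ and its output by $z_{n+1}$.

Condition on the seed and on the restriction of $U$ to $V_{k-1}$. This fixes $z_k$. Choose an orthonormal basis of $V_{k-1}^\perp$ in which each vector belongs to one player. The image under $U$ of each basis vector is uniform on the unit sphere of a subspace of dimension at least $m-n$. Hence, conditionally,
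$$\mathbb E\,|(I-P_{k-1})U^\top z_k|^2\le\frac{4(n+1)}{m-n}|z_k|^2.$$

Set $\delta=\alpha\epsilon_n/(8\kappa^2)$. For $m$ large enough in terms of $n,\kappa,\alpha$, Markov's inequality and a union bound show that, with probability at least $9/10$,

$$|(I-P_{k-1})U^\top z_k|\le\delta|z_k| \tag{16}$$

for every simulation and every $k\le n+1$.

**The actual run.** Assume (16), and write $d_k=|z_k-z_\star|$. By (14),
$$d_k\ge\epsilon_n-\delta|z_k|\ge\epsilon_n-\delta(d_k+\sqrt2).$$
It follows that $d_k\ge\epsilon_n/2$, and then $|z_k|\le4d_k/\epsilon_n$. For $k\le n$ we obtain
$$|O_k(z_k)-\bar F(z_k)|\le\frac L2\delta|z_k|\le\frac{\alpha\mu^2}{4L}d_k.$$
By (15), the answer $O_k(z_k)$ is admissible. The oracle therefore selects an index at most $k$ at this point. By induction on $k$, the actual run is one of the simulations, and its output satisfies
$$|\hat z-z_\star|\ge\epsilon_n/2\ge\epsilon_n|z_\star|/3.$$

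Averaging over $U$ gives a fixed $U$ for which this holds with probability at least $9/10$ over the seed. Multiplying $b$ by a positive constant rescales the whole argument, so $|z_\star|$ can be prescribed. ∎

## Appendix D: Analysis of the Extensions

### D.1 Proof of Theorem 4

We use the standard regularization approach to small residuals (Nesterov, 2012). Set
$$\delta=\frac{1-\alpha}{2\log\chi},\qquad \lambda=\frac{\delta(1-\alpha)\epsilon}{4R},\qquad F_\lambda(z)=F(z)+\lambda(z-z_0).$$
Let $z_\lambda$ be the zero of $F_\lambda$, and let $z_\star$ be a zero of $F$ within distance $R$ of $z_0$. Monotonicity gives $\langle z_0-z_\lambda,z_\lambda-z_\star\rangle\ge0$. Hence $|z_0-z_\lambda|\le R$ and $|F(z_\lambda)|\le\lambda R$.

In the decomposition $F_\lambda(z)=[F(z)-F(z_\lambda)]+\lambda(z-z_\lambda)$, the two terms have nonnegative inner product. Therefore

$$|F(z)|\le|F_\lambda(z)|+\lambda R. \tag{17}$$

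Run FOG on $F_\lambda$ with error parameter $\alpha+\delta$, using the answers $u_k+\lambda(z_k-z_0)$. The condition number is $1+L/\lambda=O(\chi\log\chi)$, and the exponent is $1/p+O(1/\log\chi)$.

As long as $|F_\lambda(z_k)|\ge\lambda R/\delta$, inequality (17) shows that these answers have relative error at most $\alpha+\delta$. By Theorem 1, this can continue for only $O(\chi^{1/p}(\log\chi)^{1+1/p})$ steps. Some query within this budget therefore satisfies
$$|F(z_k)|\le2\lambda R/\delta=(1-\alpha)\epsilon/2.$$
Return the query with the smallest $|u_k|$. By (2), its residual is at most $(1+\alpha)/(1-\alpha)$ times the smallest residual, and hence at most $\epsilon$.

For the lower bound, apply Theorem 2 with $\mu=10\epsilon/R$ and $|z_0-z_\star|=R$, so that $\kappa=\chi/10$. If $n$ is below a sufficiently small multiple of $\chi^{1/p}$, then with probability at least $9/10$,
$$|F(\hat z)|\ge\mu|\hat z-z_\star|\ge\frac{\mu R}{3e}>\epsilon.\qquad∎$$

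### D.2 Proof of Proposition 5

Use the normalization of Appendix A, and set $\delta=1/(\Gamma L)=\alpha(1-\alpha)/(768\kappa^2)$. We construct a real rational function $\tilde K$ of degree $O(\log^2\kappa)$, with no poles in $|\zeta|\le q$, such that

$$\tilde K(0)=K(0),\qquad \tilde K(1)=K(1),\qquad \sup_{|\zeta|\le q}|\tilde K-K|\le\delta\tau. \tag{18}$$

**Approximation.** On this disc, $w=1-\rho\zeta$ satisfies $\operatorname{Re}w\ge\tau/2$ and $|w|\le2$. We have
$$K=w^\beta=\int_0^\infty\frac{w}{w+\lambda}\,d\nu(\lambda),\qquad d\nu=\frac{\sin\beta\pi}{\pi}\lambda^{\beta-1}d\lambda.$$
Fix $\gamma\in(0,1)$. Replacing the integrand by $1$ on $(0,\gamma\tau]$ costs at most $2\gamma$. Discarding $\lambda\ge\gamma^{-1/p}$ also costs at most $2\gamma$.

Split the remaining range into $O(\log(2/(\gamma\tau)))$ intervals whose endpoints have ratio at most two. On each interval, the $j$th Taylor term of the integrand about the midpoint has modulus at most $3^{-j}$. A $J$-point Gauss rule for $\nu$ thus has error at most $3\cdot9^{-J}$ times the mass of the interval. The total mass is at most $\gamma^{-1/p}$, so $J=O(\log(2/\gamma))$ gives total error $O(\gamma)$.

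Finally, subtract the affine function that interpolates the error at $\zeta=0$ and $\zeta=1$. This increases the uniform error by a factor of at most six. Taking $\gamma$ to be a small multiple of $\delta\tau$ proves (18) with the stated degree.

**Convergence.** Replace $b_j\rho^j$ in Algorithm 1 by the Taylor coefficients of $\tilde K$. Each term $w/(w+\lambda)$ is a first-order filter and needs one stored vector. This gives the stated storage and arithmetic costs.

Let $\tilde z$ be the new queries, and write their answers as $u_k=(I+E_k)F(\tilde z_k)$. Let $z$ be the sequence that the original method would compute from these same answers. The difference $z-\tilde z$ is obtained from $u$ by the causal filter $(\tilde K-K)/D$. By (18), this filter is holomorphic and bounded by $\delta$ on the disc. Hence
$$\|z-\tilde z\|_n\le2\delta L\|\tilde z\|_n.$$

The sequence $z$ is a run of the original method with additive errors $r_k=(I+E_k)(F(\tilde z_k)-F(z_k))$. Apply Lemma 9 with this input truncated at time $n$. It gives
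$$\|\tilde z\|_n\le2\delta L(1+2\Gamma L)\|\tilde z\|_n+\frac{\Gamma L|z_0|}{\sqrt\tau}.$$
The first coefficient is at most $6L\le1/2$. Therefore $\|\tilde z\|\le2\Gamma L|z_0|/\sqrt\tau$. This is the rate $(1+\tau)^{-k}$ of Theorem 1, with a prefactor that is again polynomial in $\kappa$. ∎
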